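# Convex Flows with Gains in a Near-Linear Number of Local Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study separable convex cost flow problems on networks with arbitrary gains. This class contains the Nonlinear Resource Allocation Problem (RAP) and all bounded linear programs with two nonzeros per column. Suppose that an instance has $n$ nodes and $m$ arcs, is feasible, and has data and Lipschitz constants bounded by $U$. We give a deterministic bidding algorithm that meets the optimal cost and the conservation constraints to within $\epsilon$ in $O(nL^8)$ rounds, where $L=\log(nmU/\epsilon)$. In each round, neighbors exchange $O(L)$ bits. The algorithm detects no cycles and computes no global quantity. The factor $n$ can be replaced by a known bound on the size of a vertex cover, and it is optimal in the worst case.**

## I. INTRODUCTION

Consider a network in which a divisible resource is multiplied by a gain whenever it crosses an arc, and in which using an arc has a convex cost. The assignment of heterogeneous resources to tasks with diminishing returns is a problem of this kind [1]–[3], and so are several market equilibrium problems [6]. When the data are spread over the nodes, one would like to solve it by local exchanges of bids and prices.

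The RAP Auction of Bangla and Castañón [2] does this for $N$ sources and $M$ sinks. Its difficulty lies in cycles that generate flow. In [1] they resolve such cycles without detecting them, and obtain a bound of $O(N^3M^2p_{\max}c_{\max}/\epsilon)$ iterations, where $p_{\max}$ and $c_{\max}$ bound the prices and the gains. For general networks with gains and convex costs, the $\epsilon$-relaxation method of Tseng and Bertsekas [4] depends on $\epsilon$ only logarithmically. However, it pushes flow around explicitly identified cycles, and its bound is polynomial in a constant determined by the gains.

Polynomial algorithms for flows with gains are known, but they are centralized [5]–[8]. For convex costs, the recent interior point method of Jiang, Li, Sidford and Zhang [8] takes $\tilde O(n\sqrt m+m)$ randomized time and solves global linear systems. In the distributed setting with short messages, de Vos [9] solves linear minimum cost flow exactly in $n^{1/2+o(1)}(\sqrt n+D)$ rounds, where $D$ is the diameter. That algorithm is randomized, allows no gains, and takes $n^{3/2+o(1)}$ rounds in the worst case. With gains and costs, we know of no earlier high-accuracy bound better than the $\tilde O(m)$ rounds needed to collect an explicitly given instance at one node.

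In this paper we show that $\tilde O(n)$ rounds of local bidding suffice for the whole class, under the boundedness assumptions of Section II. All numerical data enter the bound through a logarithm. The main step removes the arc costs by charging them *in kind*, as changes of the gains. The changes accumulate over $O(L)$ stages, and they distort the costs by only a factor $O(L)$. The remaining gains are then removed by measuring flow at the current prices.

Several ingredients come from earlier work. The bidding iteration uses Sherman's regularizer, an entropy plus flow-weighted squared prices [10], [11], with the extrapolation of [12] and a two-sided entropy similar to that of [13]. Its restarts follow the idea of recursive regularization [14], and $\epsilon$-scaling is classical [15]. The analogy between costs and gains goes back to Truemper [16], and gains are perturbed deliberately in [17]. We also use a lattice comparison in the manner of Topkis [18] and the doubling of variables from [19]. Everything we need is proved below.

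Section II formulates the problem and states the main result. Section III treats networks without gains. Section IV removes the gains and the costs and completes the proof. Section V gives applications and a lower bound, and Section VI concludes.

## II. PROBLEM FORMULATION

Let $A$ be an $n\times m$ matrix with at most two nonzero entries in each column. Its rows are *nodes* and its columns are *arcs*. Two nodes are *neighbors* if some column is nonzero in both rows. A column with entries $1$ and $-\gamma$ is an arc of gain $\gamma$, and a column with one entry is a loop. Parallel arcs and entries of equal sign are allowed. The problem is

$$
\min_{\mathbf x}\ f(\mathbf x):=\sum_e f_e(x_e)\quad\text{subject to}\quad A\mathbf x=\mathbf b,\quad 0\le x_e\le X_e\ \ \forall e. \tag{1}
$$

We assume that (1) is feasible, with optimal value $f^*$. For some $U\ge2$, each $f_e$ is convex and $U$-Lipschitz on $[0,X_e]$, and $|A_{ve}|,|b_v|,X_e\le U$. Let $0<\epsilon\le1/2$ and $L=\log_2(nmU/\epsilon)$. Let $\kappa\in[1,n]$ be such that some set of at most $\kappa$ nodes meets every arc that is not a loop. The choice $\kappa=n$ is always valid.

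Each arc is *owned* by one of its ends, which knows the column, $f_e$ and $X_e$. Node $v$ knows $b_v$, and all nodes know $n,m,U,\epsilon,\kappa$. In one *round*, each node sends $O(L)$ bits to each neighbor. Local computation is over the reals and includes convex minimization in one variable.

*Proposition 1 (main result):* Under these assumptions, a deterministic algorithm computes in $O(\kappa L^8)$ rounds flows $x_e\in[0,X_e]$, held by their owners, and node prices $y_v$ such that

$$
\|A\mathbf x-\mathbf b\|_1\le\epsilon,\qquad f(\mathbf x)\le f^*+\epsilon .
$$

They satisfy $\epsilon$-complementary slackness: for every arc,

$$
f_e^-(x_e)-\epsilon\le (A'\mathbf y)_e\le f_e^+(x_e)+\epsilon .
$$

Here $f_e^-$ and $f_e^+$ are the left and right derivatives, with $f_e^-(0)=-\infty$ and $f_e^+(X_e)=+\infty$.

We work with a regularized dual. Put $Y=4mU^2/\epsilon$ and $\eta=\epsilon/(mU^2)$, and define

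$$
\phi_e(\tau)=\max_{0\le x\le X_e}\Big\{\tau x-f_e(x)-\tfrac\eta2x^2\Big\},\qquad
\Phi(\mathbf y)=\sum_e\phi_e\big((A'\mathbf y)_e\big)-\mathbf b'\mathbf y .
$$

Each $\phi_e$ is convex and $U$-Lipschitz. Let $\Phi^*$ be the minimum of $\Phi$ on $[-Y,Y]^n$.

*Lemma 1:* Let $\mathbf y\in[-Y,Y]^n$ satisfy $\Phi(\mathbf y)\le\Phi^*+\delta_0$, where $\delta_0=\eta\epsilon^2/(32mU^2)$. Let $x_e$ attain the maximum in $\phi_e((A'\mathbf y)_e)$. Then $(\mathbf x,\mathbf y)$ has the properties listed in Proposition 1.

*Proof:* Let $\hat{\mathbf x}$ minimize $f+\frac\eta2\|\cdot\|_2^2+Y\|A\cdot-\mathbf b\|_1$ subject to the flow bounds. By the minimax theorem, the minimum equals $-\Phi^*$. It is at most $f^*+\epsilon/2$. Since $f(\hat{\mathbf x})\ge f^*-mU^2$, we get $f(\hat{\mathbf x})\le f^*+\epsilon/2$ and $\|A\hat{\mathbf x}-\mathbf b\|_1\le\epsilon/2$.

The function $f+\frac\eta2\|\cdot\|_2^2-\mathbf y'(A\cdot-\mathbf b)$ is $\eta$-strongly convex. It has its minimum $-\Phi(\mathbf y)$ at $\mathbf x$, and it is at most $-\Phi^*$ at $\hat{\mathbf x}$. Hence $\|\mathbf x-\hat{\mathbf x}\|_1\le\sqrt{2m\delta_0/\eta}=\epsilon/(4U)$, which gives the first two properties. Finally, $f_e^-(x_e)\le(A'\mathbf y)_e-\eta x_e\le f_e^+(x_e)$ and $\eta x_e\le\epsilon$. ■

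We use the following conventions.

- A number is *moderate* if its absolute value is $2^{O(L)}$. Every tolerance has a moderate reciprocal. A procedure chooses its tolerances after its caller has done so.
- Every auxiliary problem has two price variables per node. Its objective is a sum of terms, each known to a node or to the owner of an arc. A term involves only the variables at that node or at the ends of that arc.
- Nodes round each new price iterate to $O(L)$ bits inside its interval and announce it to their neighbors. The objectives have moderate Lipschitz constants, so we count this rounding in the tolerance.
- We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, and use $\wedge$ and $\vee$ for the componentwise minimum and maximum.

## III. BIDDING ON ORDINARY NETWORKS

Let $V$ be the set of price variables. Let $E$ be a moderate number of *links* $e=(u,v)$, each joining variables at neighboring nodes. At most $2\kappa$ variables meet all the links, so a simple path has at most $4\kappa$ links. Put $n'=|V|+|E|$.

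An *ordinary problem* is to minimize

$$
\mathcal M(\mathbf y)=\mathbf g'\mathbf y+\sum_{e=(u,v)}w_e\,(y_u-y_v-a_e)^+ \tag{2}
$$

over a box whose sides have length at most one. The data are moderate and $w_e\ge0$. For a flow $0\le\mathbf x\le\mathbf w$, define

$$
r_e(\mathbf y)=a_e-y_u+y_v,\qquad S_v(\mathbf x)=g_v+\sum_{e=(v,\cdot)}x_e-\sum_{e=(\cdot,v)}x_e,
$$

$$
\mathcal L(\mathbf x,\mathbf y)=\mathbf x'\mathbf r(\mathbf y)-\mathbf g'\mathbf y=\mathbf a'\mathbf x-\mathbf y'\mathbf S(\mathbf x).
$$

Then $\mathcal M(\mathbf y)=-\min_{\mathbf x}\mathcal L(\mathbf x,\mathbf y)$.

The *imbalance* $\iota_v$ is a sum of two terms. The term $S_v^+$ is counted if $y_v$ is above the lower end of its interval, and $S_v^-$ is counted if $y_v$ is below the upper end. We call $(\mathbf x,\mathbf y)$ a $(\lambda,\delta)$-*equilibrium* if $\sum_v\iota_v\le\delta$ and, for every link,

$$
x_e>0\Rightarrow r_e(\mathbf y)\le\lambda,\qquad x_e<w_e\Rightarrow r_e(\mathbf y)\ge-\lambda .
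$$

We first describe one *run* of the bidding iteration. Translate the prices so that every interval starts at zero. A run takes an anchor flow $\mathbf x^0$, a separable convex function $\varphi=\sum_e\varphi_e$, and small numbers $\sigma,\xi>0$. Define

$$
h_e(x)=|x-x_e^0|+\sigma,\qquad H_e=h_e\ln(h_e/\sigma)-h_e+\sigma,\qquad q_e(\mathbf y)=y_u^2+y_v^2 .
$$

Start from $\mathbf y^{-1}=\mathbf y^0=\mathbf 0$, and abbreviate $r_e^t=r_e(\mathbf y^t)$, $q_e^t=q_e(\mathbf y^t)$ and $h_e^t=h_e(x_e^t)$. Iteration $t=1,\dots,T$ has two phases.

**Bidding Phase:** For each link, the owner chooses $x_e^t\in[0,w_e]$ to minimize, within $\xi$,

$$
F_e^t(x)=t\varphi_e(x)+x\Big(r_e^{t-1}+\sum_{s=1}^{t-1}r_e^s\Big)+q_e^{t-1}h_e(x)+1000H_e(x).
$$

**Pricing Phase:** For each variable, its node chooses $y_v^t$ in its interval to minimize, within $\xi$,

$$
F_v^t(y)=y\sum_{s=1}^tS_v(\mathbf x^s)+y^2\sum_{e\ni v}h_e^t .
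$$

A neighbor only has to send its share of $S_v(\mathbf x^t)$ and of $\sum_{e\ni v}h_e^t$. Rounding these shares to $O(L)$ bits changes $F_v^t$ by less than $\xi/4$. An iteration therefore takes $O(1)$ rounds, however many parallel links there are.

*Lemma 2:* Let $\mathcal L_\varphi=\varphi+\mathcal L$, and let $\bar{\mathbf x},\bar{\mathbf y}$ be the averages of iterates $1,\dots,T$. For all $\mathbf x,\mathbf y$ in their boxes,

$$
\mathcal L_\varphi(\bar{\mathbf x},\mathbf y)-\mathcal L_\varphi(\mathbf x,\bar{\mathbf y})\le\frac\Lambda T\|\mathbf x-\mathbf x^0\|_1+\zeta, \tag{3}
$$

where $\Lambda=4+1000\ln(1+\max_ew_e/\sigma)$ and $\zeta=(\Lambda\sigma+4\xi)n'$.

*Proof:* We omit the link index where possible. Put

$$
\Delta(x,x')=\frac{(x-x')^2}{\max\{h(x),h(x')\}} .
$$

Since $h$ is 1-Lipschitz, the arithmetic–geometric mean inequality gives

$$
\max\{h(x),h(x')\}\le2\min\{h(x),h(x')\}+\Delta(x,x'). \tag{4}
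$$

The function $H$ is continuously differentiable, and $H''=1/h$ away from the anchor. Comparing a $\xi$-minimizer with the midpoint between it and another point gives

$$
F_e^t(x)\ge F_e^t(x^t)+250\Delta(x,x^t)-2\xi,
$$

$$
F_v^t(y)\ge F_v^t(y_v^t)+\tfrac12(y-y_v^t)^2\sum_{e\ni v}h_e^t-2\xi .
$$

These inequalities also hold for $t=0$, with $F_e^0=1000H_e$ and $F_v^0(y)=y^2\sum_{e\ni v}h_e^0$.

For a link $(u,v)$, put

$$
\Delta^t=\Delta(x^t,x^{t-1}),\qquad\rho_t=r^t-r^{t-1},\qquad\chi_t=q^t-q^{t-1},
$$

$$
k_t^2=(y_u^t-y_u^{t-1})^2+(y_v^t-y_v^{t-1})^2\le2 .
$$

Note that $\rho_0=\chi_0=q^0=0$. Let $J_t=\sum_eF_e^t(x_e^t)+\sum_vF_v^t(y_v^t)$, so that $J_0=0$. Applying the two inequalities at time $t-1$ gives

$$
J_t-J_{t-1}\ge\varphi(\mathbf x^t)+\mathbf a'\mathbf x^t+\mathbf g'\mathbf y^t+\sum_e\Gamma_e^t-2\xi n',
$$

where

$$
\Gamma^t=x^t(\rho_{t-1}-\rho_t)+\chi_{t-1}h^t+q^t(h^t-h^{t-1})+250\Delta^t+\tfrac12h^{t-1}k_t^2 .
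$$

Write $\mathbf x^{T+1}$ for the comparison flow $\mathbf x$. Applying the inequalities at time $T$ gives

$$
J_T\le\sum_e\big[F_e^T(x_e)-250\Delta_e^{T+1}\big]+\sum_vF_v^T(y_v)+2\xi n' .
$$

Combining these bounds and summing by parts, we get

$$
\sum_{t=1}^T\big[\mathcal L_\varphi(\mathbf x^t,\mathbf y)-\mathcal L_\varphi(\mathbf x,\mathbf y^t)\big]\le\sum_e\mathcal E_e+2\xi n'(T+1),
$$

where

$$
\begin{aligned}
\mathcal E={}&1000H(x)+q^Th^{T+1}+\big(q(\mathbf y)-q^T\big)h^T-250\sum_{t=1}^{T+1}\Delta^t\\
&-\sum_{t=1}^T\Big[\rho_t(x^{t+1}-x^t)+\chi_t(h^{t+1}-h^{t-1})+\tfrac12h^{t-1}k_t^2\Big].
\end{aligned}
$$

Fix $t$, and put $W=\max\{h^{t-1},h^t,h^{t+1}\}$ and $Z=\Delta^t+\Delta^{t+1}$. By (4), $W\le4h^{t-1}+2Z$. Also $|\rho_t|\le2k_t$ and $|\chi_t|\le3k_t$. Hence the first two terms in the bracket have total absolute value at most

$$
5k_t\sqrt{2WZ}\le\tfrac18k_t^2W+100Z\le\tfrac12h^{t-1}k_t^2+101Z .
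$$

Since $0\le q\le2$, (4) also gives

$$
q^Th^{T+1}+\big(q(\mathbf y)-q^T\big)h^T\le4h(x)+2\Delta^{T+1}.
$$

Each $\Delta^t$ is charged at most $204$ times. Therefore $\mathcal E\le1000H(x)+4h(x)\le\Lambda h(x)$. Dividing by $T$ and using convexity proves (3). ■

The error in (3) is proportional to the distance from the anchor. Restarts therefore make it decay geometrically.

*Lemma 3:* Let $0<\lambda\le1$. In $O(L^3/\lambda)$ rounds the nodes find prices that are within $\lambda$, in each coordinate, of the prices of a $(\lambda,\delta)$-equilibrium.

*Proof:* We perform $I\ge2$ runs, each of length $T=\lceil2\Lambda/\nu\rceil$, where $\nu=\lambda/(2I+2)$. Put $\bar{\mathbf x}^0=\mathbf 0$. Run $k$ has anchor $\bar{\mathbf x}^{k-1}$, uses

$$
\varphi^k(\mathbf x)=\nu\sum_{l<k}\|\mathbf x-\bar{\mathbf x}^l\|_1,
$$

and returns the averages $\bar{\mathbf x}^k,\bar{\mathbf y}^k$. Let $P_k(\mathbf x)=\max_{\mathbf y}\mathcal L_{\varphi^k}(\mathbf x,\mathbf y)$ and $e_k=P_k(\bar{\mathbf x}^k)-\min P_k$. By (3),

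$$
P_k(\bar{\mathbf x}^k)\le P_k(\mathbf x)+\tfrac\nu2\|\mathbf x-\bar{\mathbf x}^{k-1}\|_1+\zeta\quad\text{for all }\mathbf x. \tag{5}
$$

We have $P_{k+1}=P_k+\nu\|\cdot-\bar{\mathbf x}^k\|_1$. So a minimizer $\mathbf x$ of $P_{k+1}$ satisfies $\nu\|\mathbf x-\bar{\mathbf x}^k\|_1\le e_k$, and (5) gives $e_{k+1}\le e_k/2+\zeta$. Also $e_1\le\|\mathbf w\|_1+\zeta$. Taking $k=I$ and $\mathbf x=\bar{\mathbf x}^{I-1}$ in (5) gives $\nu\|\bar{\mathbf x}^I-\bar{\mathbf x}^{I-1}\|_1\le e_{I-1}+\zeta$.

Let $\omega=\min\{\lambda/6,\delta/(2n')\}$. Choose $I=O(L)$ and $\sigma,\xi$ so that $e_{I-1}+2\zeta\le\omega^2$. Then $\Lambda=O(L)$, and the total number of iterations is $IT=O(L^3/\lambda)$.

The function $\varphi^I$ is $I\nu$-Lipschitz in the $\ell_1$ norm. By (3) and the triangle inequality, the last output $(\bar{\mathbf x},\bar{\mathbf y})$ satisfies

$$
\mathcal L(\bar{\mathbf x},\mathbf y)-\mathcal L(\mathbf x,\bar{\mathbf y})\le\tfrac\lambda2\|\mathbf x-\bar{\mathbf x}\|_1+\omega^2\quad\text{for all }\mathbf x,\mathbf y. \tag{6}
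$$

We now vary one coordinate at a time in (6). If $S_v(\bar{\mathbf x})>\omega$, then $\bar y_v$ is within $\omega$ of the lower end of its interval. If $S_v(\bar{\mathbf x})<-\omega$, it is within $\omega$ of the upper end. Move these prices to those ends, and call the result $\mathbf y$.

If $r_e(\mathbf y)>\lambda$, then $r_e(\bar{\mathbf y})\ge\lambda/2+\omega$, so $\bar x_e\le\omega$ by (6). Set this flow to zero. Likewise, if $r_e(\mathbf y)<-\lambda$, then $w_e-\bar x_e\le\omega$, and we set the flow to $w_e$. The resulting pair satisfies the link conditions and has total imbalance at most $2n'\omega\le\delta$. The nodes output $\bar{\mathbf y}$. ■

*Lemma 4:* An ordinary problem can be solved within additive error $\delta$ in $O(\kappa L^4)$ rounds.

*Proof:* Let $\mathcal B$ be its box. We start with $\lambda=1$ and Lemma 3, and then halve $\lambda$ repeatedly.

Suppose that the nodes hold $\hat{\mathbf y}$, within $\lambda$ of the prices of a $(\lambda,\delta')$-equilibrium $(\mathbf x,\mathbf y)$ on $\mathcal B$. Let $\mathcal B'$ consist of the points of $\mathcal B$ within $R=(8\kappa+2)\lambda$ of $\hat{\mathbf y}$ in each coordinate. Divide the prices by $2R$ and apply Lemma 3 on $\mathcal B'$. In $O(\kappa L^3)$ rounds, this locates within $\lambda/2$ the prices of a $(\lambda/2,\delta'')$-equilibrium $(\mathbf x',\mathbf y')$ on $\mathcal B'$. Let $\iota'_v$ be its imbalances on $\mathcal B'$. We claim that its total imbalance on $\mathcal B$ is at most $\delta'+2\delta''$.

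Put $\mathbf d=\mathbf y'-\mathbf y$. Orient a link $(u,v)$ from $v$ to $u$ if $x'_e>x_e$, and from $u$ to $v$ if $x'_e<x_e$. By the link conditions, $\mathbf d$ decreases by at most $2\lambda$ along an oriented link.

Call $v$ *blocked above* if $y'_v$ is at the upper end of $\mathcal B'$ but not of $\mathcal B$. Such a variable has $d_v\ge(8\kappa+1)\lambda$. Let $C$ be the set reachable from these variables along oriented links. Simple paths have at most $4\kappa$ links, so $\mathbf d>0$ on $C$. No oriented link leaves $C$, so $\sum_CS_v(\mathbf x')\ge\sum_CS_v(\mathbf x)$.

For $v\in C$ we have $y_v<y'_v$, and both prices lie in the interval of $\mathcal B'$. Hence $-S_v(\mathbf x)\le\iota_v$ and $S_v(\mathbf x')^+\le\iota'_v$. It follows that

$$
\sum_CS_v(\mathbf x')^-=\sum_C\big[S_v(\mathbf x')^+-S_v(\mathbf x')\big]\le\sum_C(\iota'_v+\iota_v).
$$

This bounds the extra imbalance at the variables blocked above. The symmetric argument handles those blocked below. It uses a set on which $\mathbf d<0$, and this set is disjoint from $C$. The claim follows.

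After $O(L)$ halvings, both $\lambda$ and the accumulated imbalance $\delta'$ are as small as we need. For every $\mathbf y^\circ\in\mathcal B$, the equilibrium conditions give

$$
\mathcal M(\mathbf y)\le-\mathcal L(\mathbf x,\mathbf y)+\lambda\|\mathbf w\|_1\le-\mathcal L(\mathbf x,\mathbf y^\circ)+\delta'+\lambda\|\mathbf w\|_1\le\mathcal M(\mathbf y^\circ)+\delta'+\lambda\|\mathbf w\|_1 .
$$

Replacing $\mathbf y$ by $\hat{\mathbf y}$ adds a moderate multiple of $\lambda$. ■

## IV. NETWORKS WITH GAINS AND COSTS

The proof of Lemma 4 fails when there are gains. A cycle whose gain is close to one can turn a small change of tolerance into a large change of prices. We therefore apply Lemma 4 only to ordinary problems that approximate the true one.

A *ramp function* has the form

$$
\Psi(\mathbf d)=\mathbf g'\mathbf d+\sum_{e=(u,v)}(\alpha_ed_u-\beta_ed_v-\theta_e)^+,\qquad\alpha_e,\beta_e,\theta_e\ge0, \tag{7}
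$$

with moderate data and a moderate number of terms. In each ramp, either $u=v$, or $u$ and $v$ lie at neighboring nodes. The ratio of $\alpha_e$ and $\beta_e$ plays the role of a gain, and $\theta_e$ that of a cost. We call $\Psi$ *homogeneous* if every $\theta_e$ is zero.

We first remove the gains from a homogeneous function, on a box in which each price varies by a factor of two.

*Lemma 5:* Let $D$ be a homogeneous ramp function. Let $\mathbf p>0$ have moderate entries with moderate reciprocals. Then $D$ can be minimized over $[\mathbf p/2,\mathbf p]$ within $\delta$ in $O(\kappa L^5)$ rounds.

*Proof:* Let $\bar{\boldsymbol\pi}$ be the current point of the box, initially $\mathbf p$. For each ramp put $\bar\alpha=\alpha\bar\pi_u$ and $\bar\beta=\beta\bar\pi_v$. Using $t^+=t+(-t)^+$, we reverse each ramp with $\bar\alpha>\bar\beta$ and add the difference to the linear part. So we may assume $\bar\alpha\le\bar\beta$ for all ramps.

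Write $\pi_v=\bar\pi_v(1+t_v)$. The vector $\mathbf t$ ranges over a box that contains $\mathbf 0$ and has sides of length at most one. On this box $1/2\le1+t_v\le2$. With $\bar g_v=g_v\bar\pi_v$,

$$
D(\boldsymbol\pi)-D(\bar{\boldsymbol\pi})=\bar{\mathbf g}'\mathbf t+\sum_e\big(\bar\alpha(t_u-t_v)-(\bar\beta-\bar\alpha)(1+t_v)\big)^+ .
$$

This is at most

$$
\mathcal M(\mathbf t)=\bar{\mathbf g}'\mathbf t+\sum_e\big(\bar\alpha(t_u-t_v)-\tfrac12(\bar\beta-\bar\alpha)\big)^+ .
$$

Discard the ramps of $\mathcal M$ that vanish on the whole box, which include those with $u=v$. What remains is an ordinary problem.

Let $\mathbf t^*$ correspond to a minimizer of $D$, with value $D^*$. Then

$$
4\mathcal M(\mathbf t^*/4)=\bar{\mathbf g}'\mathbf t^*+\sum_e\big(\bar\alpha(t_u^*-t_v^*)-2(\bar\beta-\bar\alpha)\big)^+\le D^*-D(\bar{\boldsymbol\pi}).
$$

We minimize $\mathcal M$ within $\delta/8$ by Lemma 4 and move to the resulting point. The new gap is at most $3/4$ of the old gap plus $\delta/8$. The initial gap is moderate, so $O(L)$ such steps suffice. ■

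Next we remove the costs. Let $\Psi$ be a ramp function on a box $[\mathbf 0,\mathbf c]$, where the $c_v>0$ and their reciprocals are moderate. Start from $\mathbf p^0=\mathbf c$ and $\beta_e^0=\beta_e$, and write

$$
D_k(\mathbf d)=\mathbf g'\mathbf d+\sum_e(\alpha_ed_u-\beta_e^kd_v)^+ .
$$

**Conversion Stage** $k=0,\dots,K-1$:

1) For each ramp $e=(u,v)$, set $\beta_e^{k+1}=\beta_e^k+2\theta_e/p_v^k$.
2) Let $\mathbf p^{k+1}$ minimize $D_{k+1}$ over $[\mathbf p^k/2,\mathbf p^k]$ within $\omega$, using Lemma 5.

The output is $\mathbf d=\mathbf p^K/(2K)$.

Step 1 adds to the previous coefficient and does not start again from $\beta_e$. The same cost is thus converted once in every stage, and this is what guarantees progress.

*Lemma 6:* Let $\Psi^*$ be the minimum of $\Psi$ on $[\mathbf 0,\mathbf c]$. Choose $K=O(L)$, $K\ge1$, with $2^{-K}(D_0(\mathbf c)-\Psi^*)\le\delta/2$, and let $\omega=\delta/(2K+4)$. The stages take $O(\kappa L^6)$ rounds, and their output satisfies

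$$
\mathbf 0\le\mathbf d\le\frac{\mathbf c}{2K},\qquad\Psi(\mathbf d)\le\frac{\Psi^*+\delta}{2K}.
$$

The choice of $K$ needs only $\delta$ and upper bounds on the data.

*Proof:* Since $\mathbf p^k\ge2^{-k}\mathbf c$, all data stay moderate, and Lemma 5 gives the round count. By step 1,

$$
\beta_e^{k+1}t\ge\beta_e^kt+\theta_e\quad\text{whenever }t\ge p_v^k/2. \tag{8}
$$

Let $\Psi_k$ be (7) with $\beta_e$ replaced by $\beta_e^k$, and let $\mu_k$ be its minimum on $[\mathbf 0,\mathbf p^k]$. Thus $\mu_0=\Psi^*$. Fix $k$, let $\mathbf d^\circ$ attain $\mu_k$, and write $\mathbf p=\mathbf p^{k+1}$.

We first show that shrinking the box loses almost nothing:

$$
\mu_{k+1}\le\mu_k+\omega. \tag{9}
$$

For real numbers $a,a',b,b'$, convexity of $t\mapsto t^+$ gives

$$
(a\wedge a'-b\wedge b')^++(a\vee a'-b\vee b')^+\le(a-b)^++(a'-b')^+ .
$$

Apply this to a ramp, with

$$
a=\alpha d_u^\circ,\qquad a'=\alpha p_u,\qquad b=\beta^kd_v^\circ+\theta,\qquad b'=\beta^{k+1}p_v .
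$$

Since $\beta^{k+1}\ge\beta^k$ and $\theta\ge0$, we have $\beta^{k+1}(d_v^\circ\wedge p_v)+\theta\ge b\wedge b'$. By (8), we have $\beta^{k+1}(d_v^\circ\vee p_v)\ge b\vee b'$. Summing over the ramps and adding the linear parts gives

$$
\Psi_{k+1}(\mathbf d^\circ\wedge\mathbf p)+D_{k+1}(\mathbf d^\circ\vee\mathbf p)\le\Psi_k(\mathbf d^\circ)+D_{k+1}(\mathbf p).
$$

The point $\mathbf d^\circ\vee\mathbf p$ lies in $[\mathbf p^k/2,\mathbf p^k]$, so $D_{k+1}(\mathbf d^\circ\vee\mathbf p)\ge D_{k+1}(\mathbf p)-\omega$. The point $\mathbf d^\circ\wedge\mathbf p$ lies in $[\mathbf 0,\mathbf p]$. This proves (9).

Next consider the midpoint $\mathbf z=(\mathbf p^k+\mathbf d^\circ)/2$, which also lies in $[\mathbf p^k/2,\mathbf p^k]$. By (8),

$$
\alpha z_u-\beta^{k+1}z_v\le\tfrac12(\alpha p_u^k-\beta^kp_v^k)+\tfrac12(\alpha d_u^\circ-\beta^kd_v^\circ-\theta).
$$

Therefore

$$
D_{k+1}(\mathbf p^{k+1})\le D_{k+1}(\mathbf z)+\omega\le\tfrac12D_k(\mathbf p^k)+\tfrac12\mu_k+\omega .
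$$

By (9), $\mu_k\le\Psi^*+K\omega$. Unrolling the recursion gives

$$
D_K(\mathbf p^K)-\Psi^*\le2^{-K}\big(D_0(\mathbf c)-\Psi^*\big)+(K+2)\omega\le\delta .
$$

Finally, the prices never increase, so

$$
(\beta_e^K-\beta_e)\,p_v^K=2\theta_e\sum_{k<K}\frac{p_v^K}{p_v^k}\le2K\theta_e .
$$

Hence

$$
2K\,\Psi(\mathbf d)=\mathbf g'\mathbf p^K+\sum_e(\alpha_ep_u^K-\beta_ep_v^K-2K\theta_e)^+\le D_K(\mathbf p^K)\le\Psi^*+\delta .\qquad■
$$

Lemma 6 recovers a fraction $1/(2K)$ of the best possible decrease. Repeating it gives high accuracy for the dual $\Phi$.

*Lemma 7:* In $O(\kappa L^8)$ rounds the nodes find $\mathbf y\in[-Y,Y]^n$ with $\Phi(\mathbf y)\le\Phi^*+\delta_0$.

*Proof:* Put $\delta_1=\delta_0/9$ and $\delta_2=\delta_1/(4mU)$. We start from $\mathbf y=\mathbf 0$ and describe one step from a point $\mathbf y$ in the interior of the box, whose gap is $G=\Phi(\mathbf y)-\Phi^*$.

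*Interpolation.* For each arc let

$$
\psi_e(\tau)=\phi_e\big((A'\mathbf y)_e+\tau\big)-\phi_e\big((A'\mathbf y)_e\big).
$$

Let $\tilde\psi_e$ interpolate $\psi_e$ linearly at $0$ and at the points $\pm2^j\delta_2$, $j=0,1,\dots$, until these cover $[-4UY,4UY]$. There are $O(L)$ such points. On that interval,

$$
\psi_e\le\tilde\psi_e,\qquad\tilde\psi_e(\tau/2)\le\tfrac12\psi_e(\tau)+2U\delta_2 . \tag{10}
$$

The first inequality is convexity. For the second, suppose that $|\tau|\ge2\delta_2$. Then some interpolation point $\tau'$ lies between $\tau/2$ and $\tau$. Slopes of chords from the origin are monotone, so

$$
\frac{\tilde\psi_e(\tau/2)}{|\tau/2|}\le\frac{\psi_e(\tau')}{|\tau'|}\le\frac{\psi_e(\tau)}{|\tau|}.
$$

For smaller $|\tau|$, the Lipschitz bound gives the inequality.

The function $\tilde\psi_e$ is convex, piecewise linear and zero at the origin. It is therefore a linear function plus nonnegative multiples of terms $(\pm\tau-\theta)^+$ with $\theta\ge0$.

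*The model.* Give node $v$ two variables, $d_v^\uparrow\in[0,Y-y_v]$ and $d_v^\downarrow\in[0,Y+y_v]$. For a real $a$, define

$$
[a,v]_1=a^+d_v^\uparrow+a^-d_v^\downarrow,\qquad[a,v]_2=a^+d_v^\downarrow+a^-d_v^\uparrow .
$$

Each of these is a nonnegative multiple of one variable. Let column $e$ have the entry $a$ at $u$ and $-a'$ at $v$, with $a'=0$ for a loop. Put

$$
\tau_{e1}=[a,u]_1-[a',v]_1,\qquad\tau_{e2}=[a',v]_2-[a,u]_2 .
$$

Then $\tau_{e1}+\tau_{e2}=\big(A'(\mathbf d^\uparrow-\mathbf d^\downarrow)\big)_e$. The function

$$
\Psi(\mathbf d)=-\mathbf b'(\mathbf d^\uparrow-\mathbf d^\downarrow)+\sum_e\big[\tilde\psi_e(\tau_{e1})+\tilde\psi_e(\tau_{e2})\big]
$$

is a ramp function. For a loop, each ramp involves one variable, which we use as both of its ends. By convexity and (10),

$$
\Phi\big(\mathbf y+\tfrac12(\mathbf d^\uparrow-\mathbf d^\downarrow)\big)-\Phi(\mathbf y)\le\tfrac12\Psi(\mathbf d). \tag{11}
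$$

Let $\mathbf y^*$ minimize $\Phi$ on the box, and put $\mathbf z=\mathbf y^*-\mathbf y$. Let $\mathbf d^*$ consist of the positive and negative parts of $\mathbf z$. At $\mathbf d^*$,

$$
\tau_{e1}=(az_u)^+-(a'z_v)^+,\qquad\tau_{e2}=(a'z_v)^--(az_u)^- .
$$

These two numbers do not have opposite signs. As $\psi_e$ is convex and $\psi_e(0)=0$, it follows that $\psi_e(\tau_{e1})+\psi_e(\tau_{e2})\le\psi_e(\tau_{e1}+\tau_{e2})$. With (10), this gives

$$
\Psi^*\le\Psi(\mathbf d^*/2)\le-G/2+\delta_1 .
$$

*The step.* Apply Lemma 6 with tolerance $\delta_1$. The upper bounds on the data of $\Psi$ do not depend on $\mathbf y$, so one value of $K$ serves all steps. Move to $\mathbf y+\frac12(\mathbf d^\uparrow-\mathbf d^\downarrow)$. Round this point toward $\mathbf y$, changing $\Phi$ by at most $\delta_1/(2K)$. By (11), the new gap is at most

$$
\Big(1-\frac1{8K}\Big)G+\frac{\delta_1}K .
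$$

The initial gap is at most $G_0=(2mU^2+nU)Y$. After $\lceil8K\ln(G_0/\delta_1)\rceil=O(L^2)$ steps, the gap is at most $9\delta_1=\delta_0$.

One step leaves each distance $Y\pm y_v$ at no less than $1-1/(4K)$ times its previous value. These distances therefore stay above $2^{-O(L)}$, as Lemma 6 requires. Each step takes $O(\kappa L^6)$ rounds. ■

*Proof of Proposition 1:* Run the algorithm of Lemma 7, and let each owner choose its flows as in Lemma 1. ■

Every loop count is fixed in advance by $n,m,U,\epsilon,\kappa$, so the nodes never test for termination. No common clock is needed either. A node may act as soon as it has its neighbors' previous messages [20], and the output does not depend on the order in which ready nodes act.

## V. APPLICATIONS AND A LOWER BOUND

The RAP of [1] has $N$ sources with supplies $s_i$, and $M$ sinks with convex costs $f_j$. Every source has at least one arc, and arc $(i,j)$ has gain $c_{ij}>0$. The problem is to minimize $\sum_jf_j(z_j)$ subject to

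$$
\sum_jx_{ij}=s_i,\qquad\sum_ic_{ij}x_{ij}=z_j,\qquad\mathbf x\ge\mathbf 0 .
$$

*Proposition 2:* Suppose that $s_i,c_{ij}\le U$ and that every $f_j$ is $U$-Lipschitz. Then the sources can compute an exactly feasible allocation, with cost within $\epsilon$ of the optimum, in $O\big(\min\{N,M\}\log^8(NMU/\epsilon)\big)$ rounds.

*Proof:* Add the redundant bounds $x_{ij}\le s_i$ and $z_j\le NU^2$. This gives an instance of (1) in which the $z_j$ are loops and $\kappa=\min\{N,M\}$. Solve it with tolerance $\epsilon'=\epsilon/(2U^2)$.

Each source then rescales its flows so that they sum to $s_i$. If they are all zero, it puts $s_i$ on any arc. The resulting demands differ from the computed $\mathbf z$ by at most $U\epsilon'$ in $\ell_1$ norm. The cost therefore exceeds the optimum by at most $\epsilon'+U^2\epsilon'\le\epsilon$. ■

Parallel arcs affect the communication only through $L$. This lets us treat nonlinear gains, as in [6] and [8]. Suppose that a flow $x\in[0,X_e]$ on arc $e$ costs $f_e(x)$, draws $\mathrm{out}_e(x)$ from the tail, and delivers $\mathrm{in}_e(x)$ to the head. Each node $v$ requires a net inflow of at least $b_v$.

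*Proposition 3:* Let $f_e$ and $\mathrm{out}_e$ be convex and $\mathrm{in}_e$ concave. Assume that all are $U$-Lipschitz, that $\mathrm{in}_e(0)=\mathrm{out}_e(0)=0$, that $X_e,|b_v|\le U$, and that the problem is feasible. Then $O(\kappa L^8)$ rounds suffice to find a flow whose cost is at most the optimum plus $\epsilon$ and whose total violation is at most $\epsilon$. The local computation in this case is polynomial in $nmU/\epsilon$.

*Proof:* Cut $[0,X_e]$ into $Q=\lceil4nmU^2/\epsilon\rceil$ equal pieces. Make each piece a column, whose cost and entries are the slopes of the three chords over that piece. Lower each $b_v$ by $2mU^2/Q$, and add at each node a free disposal loop of capacity $5mU^2$. This is an instance of (1), and $L$ grows by only a constant factor.

Each interpolant is within $U^2/Q$ of its function. Filling the pieces in order, according to an optimal flow, is therefore feasible and raises the cost by at most $mU^2/Q$.

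Conversely, take any filling and let $x_e$ be the total on the pieces of arc $e$. By convexity and concavity, $x_e$ costs no more, draws no more, and delivers no less than the filling does. So solving the instance with tolerance $\epsilon/2$ suffices. ■

The linear dependence on $\kappa$ cannot be avoided.

*Proposition 4:* For every odd $k$ there are RAP instances with $N=k$ and $M=k+1$, unit supplies and gains, and 1-Lipschitz costs, with the following property. Any deterministic algorithm in which the sources output a feasible allocation within less than $1/2$ of the optimum needs at least $k$ rounds on one of them. This holds even with messages of unlimited length.

*Proof:* Arrange the sinks and sources alternately on a path, with a sink at each end. Give the inner sinks the cost $(1-z)^+$. In the first instance the left end also has this cost, and the right end has cost zero. In the second instance the two ends are exchanged. Both instances have optimal cost zero.

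The middle source is at distance $k$ from both ends. After fewer than $k$ rounds, it therefore sends the same amount $a$ to its left in both instances. Counting the supply available on each side shows that the cost is at least $1-a$ in the first instance and at least $a$ in the second. One of these is at least $1/2$. ■

The rescaling in Proposition 2 needs no communication. So the same instances show that Proposition 1 requires $\Omega(\kappa)$ rounds for any $\epsilon<1/4$, with $\kappa=k$ and $n=2k+1$.

## VI. CONCLUSIONS

For feasible instances with bounded data and Lipschitz convex costs, flows on networks with arbitrary gains can be computed to high accuracy by local bidding in a near-linear number of rounds. Cycles need no special treatment. The round count is optimal in the worst case, up to a power of $\log(nmU/\epsilon)$.

The result is a complexity bound. Its constants and logarithmic factors are large, and we have not run experiments. For general networks, conservation holds within $\epsilon$ and not exactly. Bids follow a fixed local schedule, whereas [1] lets any source with a surplus bid at any time. The lower bound uses long paths, so networks of small diameter may admit faster algorithms.
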